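\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\clip}{clip}

\title{\textbf{A Short Proof of the Regret Bound for\\ Optimistic Least-Squares Value Iteration}}
\author{Claude}
\date{Autonomous unpublished manuscript}

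\begin{document}
\maketitle

\begin{abstract}
Jin, Yang, Wang and Jordan showed that optimistic least-squares value iteration (LSVI-UCB) has regret $\widetilde{\cO}(\sqrt{d^3H^3T})$ in a linear Markov decision process with dimension $d$, horizon $H$ and $T$ steps. The usual proofs are built in layers: a regression bound for a fixed target, a bound on the weights, a cover of the possible targets, and a transfer from the cover to the target that the algorithm uses.

We prove the same theorem, for the same algorithm and with the same logarithmic factor, in about two pages and without quoting any result. One average of a scalar exponential over a ball controls all the regression noise. One backward induction gives optimism and boundedness together. The reciprocal of the Gram determinant then bounds the expected bonuses directly. The constants are explicit, and a few more lines give the theorem for misspecified models.
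\end{abstract}

\section{Introduction}

The linear Markov decision process (MDP) is a basic model for exploration in large state spaces. Its central result is due to Jin et al.~\cite{jin}: least-squares value iteration with an elliptical bonus has regret polynomial in the feature dimension and the horizon, whatever the numbers of states and actions. Many later analyses repeat the steps of their proof.

The difficulty in that proof is that the target of each regression is computed from the data used in the regression. Jin et al.\ handle this by bounding the learned weights, covering the resulting class of value functions, and applying a self-normalized inequality for vector martingales to each element of the cover. They finish with a recursion along the observed trajectories, the Azuma--Hoeffding inequality and the elliptical potential lemma. In all, their theorem rests on thirteen supporting statements (Proposition 2.3, B.1--B.6 and D.1--D.6), two of which are quoted from the literature. This suggests a question:
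\begin{center}
\textbf{How much of this machinery does the regret bound need?}
\end{center}

We show that three short lemmas suffice, together with Hoeffding's lemma for a single bounded random variable. The proof has no cover, no regression bound for a fixed target or a finite class, no self-normalized inequality, no preliminary bound on the weights, and no Azuma--Hoeffding step. It applies to the original algorithm, with unconstrained ridge regression, truncation from above only, and adversarial initial states.

\subsection{Related Work}

\paragraph{Proofs for linear MDPs:}
The monograph \cite{ajks} follows the route of \cite{jin}. Neu and Pike-Burke \cite{neu} derive optimism from Lagrangian duality, and still cover the value functions. The simplest treatment we know, and the closest to ours, is that of Foster and Rakhlin \cite{fr}, for a variant with values normalized to $[0,1]$. It already avoids the self-normalized inequality. It proves a least-squares bound for finite classes, covers both the regressors and the targets, and passes from the covers back to the classes. We keep the idea of treating regressor and target together through a scalar process, which is also used in \cite{wsy,tran} and, for a fixed target, in \cite{rvr}. We replace those three stages by one integral, and we need no bounded class of regressors in advance.

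\paragraph{Averaging over parameters:}
Integrating an exponential supermartingale is the method of mixtures, which also underlies the self-normalized inequality of \cite{aps}. The comparison of a maximum with an average, by shrinking a convex set toward the maximizer, is due to Blum and Kalai \cite{bk}. Lee, Yun and Jun \cite{lyj} use it to build confidence sequences for generalized linear models. We apply their device jointly to the direction of the regression error and to the parameters of the value function.

\paragraph{Other ingredients:}
The Gram determinant is the standard potential for linear bandits \cite{dhk,aps}; Lemma~\ref{lem:det} merges that argument with the usual multiplicative Chernoff supermartingale. Writing the regret through expected Bellman residuals is also standard (see, e.g., \cite{cai}). Boundedness of iterates is proved inductively, for a randomized algorithm, in \cite{rlsvi}. Our contribution is an arrangement of these devices that makes the remaining steps unnecessary. Other algorithms attain better rates \cite{eleanor,he}, but we do not study them here.

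\section{Preliminaries}

An episodic MDP has a measurable state space $\cS$, a finite action set $\cA$, a horizon $H$, transition kernels $\P_h(\cdot\,|\,x,a)$ and rewards $r_h:\cS\times\cA\to[0,1]$ for $h\in[H]$. All functions are taken to be measurable. We write $\P_hV(x,a)=\int V(x')\,\P_h(\mathrm{d}x'\,|\,x,a)$. For a policy $\pi$, let $V_h^\pi(x)$ be the expected reward collected in steps $h,\dots,H$ from state $x$. The optimal values lie in $[0,H]$ and satisfy
\[
Q_h^\star=r_h+\P_hV_{h+1}^\star,\qquad V_h^\star(x)=\max_aQ_h^\star(x,a),\qquad V_{H+1}^\star=0 .
\]
In episode $k\in[K]$, an adversary who sees the past selects $x_1^k$, and the learner runs a policy $\pi_k$. We set $T=KH$ and
\[
\Reg(K)=\sum_{k=1}^K\bigl[V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\bigr].
\]
The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\norm{u}_\Lambda=(u^\top\Lambda u)^{1/2}$.

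\subsection{Linear Markov decision processes}

\begin{assumption}[Linear MDP]\label{ass:lin}
There are a known map $\phi:\cS\times\cA\to\R^d$, unknown vectors $\theta_h\in\R^d$ and unknown $d$-tuples $\mu_h$ of signed measures on $\cS$ such that
\[
\P_h(\cdot\,|\,x,a)=\phi(x,a)^\top\mu_h(\cdot),\qquad r_h(x,a)=\phi(x,a)^\top\theta_h .
\]
They are normalized by $\norm{\phi(x,a)}\le1$, $\norm{\theta_h}\le\sqrt d$, and $\norm{\int f\,\mathrm{d}\mu_h}\le\sqrt d$ for all $f:\cS\to[0,1]$.
\end{assumption}

The last condition is written as $\norm{\mu_h(\cS)}\le\sqrt d$ in \cite{jin}. We have spelled out the sense in which it is used there (see the proofs of their Lemmas B.1 and B.4). It holds whenever the vector of total variations of $\mu_h$ has norm at most $\sqrt d$.

We use only one consequence of the assumption. For $V:\cS\to[-H,H]$, the vector $\bar w=\theta_h+\int V\,\mathrm{d}\mu_h$ satisfies
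\begin{equation}\label{eq:backup}
r_h+\P_hV=\phi^\top\bar w,\qquad \norm{\bar w}\le3H\sqrt d .
\end{equation}
The norm bound follows by splitting $V$ into its positive and negative parts.

\section{Main Results}

Algorithm~\ref{alg} is the algorithm of \cite{jin}, with the regularization parameter $\lambda=1$ that their theorem prescribes. Ties are broken by a fixed rule, and $\pi_k$ denotes the greedy policy of episode $k$.

\begin{algorithm}[ht]
\caption{LSVI-UCB \cite{jin}}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Observe $x_1^k$ and set $V_{H+1}^k=0$.
\For{$h=H,\dots,1$}
\State $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$, where $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$.
\State $w_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\,[r_h(x_h^\tau,a_h^\tau)+V_{h+1}^k(x_{h+1}^\tau)]$.
\State $Q_h^k=\min\{\phi^\top w_h^k+\beta\norm{\phi}_{(\Lambda_h^k)^{-1}},\,H\}$ and $V_h^k=\max_aQ_h^k(\cdot,a)$.
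\EndFor
\For{$h=1,\dots,H$}
\State Play $a_h^k\in\argmax_aQ_h^k(x_h^k,a)$; observe the reward and $x_{h+1}^k$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The following is Theorem 3.1 of \cite{jin}, with explicit constants.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:lin} hold, let $p\in(0,1)$, and put $\iota=\log(2dT/p)$. Run Algorithm~\ref{alg} with $\beta=c\,dH\sqrt\iota$, where $c\ge20$. With probability at least $1-p$,
\[
\Reg(K)\le4c\sqrt{d^3H^3T\iota^2}.
\]
\end{theorem}

\subsection{Results for a misspecified setting}

Two of our three lemmas hold in every MDP, so the proof extends easily to approximately linear models.

\begin{assumption}[Approximately linear MDP]\label{ass:mis}
Assumption~\ref{ass:lin} holds with its two identities replaced by
\[
\norm{\P_h(\cdot\,|\,x,a)-\phi(x,a)^\top\mu_h(\cdot)}_{\mathrm{TV}}\le\zeta,\qquad |r_h(x,a)-\phi(x,a)^\top\theta_h|\le\zeta .
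\]
\end{assumption}

\begin{theorem}\label{thm:mis}
Let Assumption~\ref{ass:mis} hold, with $p$ and $\iota$ as above. Run Algorithm~\ref{alg} with parameter $\beta_k$ in episode $k$, where $(\beta_k)$ is deterministic and nondecreasing and $\beta_k\ge20(d\sqrt\iota+\zeta\sqrt k)H$. With probability at least $1-p$,
\[
\Reg(K)\le4\beta_K\sqrt{dHT\iota}+6\zeta HT .
\]
\end{theorem}

The choice $\beta_k=20(d\sqrt\iota+\zeta\sqrt{kd})H$ gives $\cO(\sqrt{d^3H^3T\iota^2}+\zeta dHT\sqrt\iota)$, which is Theorem 3.2 of \cite{jin}. The smallest permitted choice saves a factor $\sqrt d$ in the second term. Zanette et al.~\cite{eleanor} obtained this saving earlier, for their own algorithm.

\section{Mechanisms}

We describe the three steps here. Appendix~\ref{app:main} carries them out, and Appendix~\ref{app:mis} treats misspecification.

\paragraph{Step 1: Put everything that depends on the data in one ball.}
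Fix an episode and a step. Let $w$ be the ridge estimate for a target $V$, let $\bar w$ be as in \eqref{eq:backup}, and let $\eps_\tau(V)$ be the noise in the $\tau$th sample. With $u=(w-\bar w)/\norm{w-\bar w}_\Lambda$, the normal equations give
\[
\norm{w-\bar w}_\Lambda=\sum_\tau(u^\top\phi_\tau)\,\eps_\tau(V)-u^\top\bar w,
\qquad \norm{u}^2+\sum_\tau(u^\top\phi_\tau)^2=1 .
\]
So the random part of the error is a scalar sum whose coefficients have Euclidean norm at most one. However large $w$ may be, $u$ lies in the unit ball. The target is described by $d+d^2$ further numbers, so including $u$ among the parameters costs almost nothing. We average an exponential of the sum over all $d^2+2d$ parameters at once.

\paragraph{Step 2: Let the induction supply the bounds.}
Step 1 applies if the target is bounded and its parameters lie in the ball. If this holds at step $h+1$, the regression at step $h$ is accurate. Accuracy gives $\norm{w}\le\beta$. It also gives optimism, and hence $V_h^k\ge0$. These two facts are exactly what is needed to apply Step 1 to the next target.

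\paragraph{Step 3: Use the determinant as a supermartingale.}
The regret of an episode is at most twice its \emph{expected} total bonus. In expectation, $1/\det\Lambda$ decreases by a fraction at least $\frac12\E\norm{\phi}_{\Lambda^{-1}}^2$ in each episode, yet it never falls below $(K+1)^{-d}$. This bounds the expected bonuses without comparing expected and observed values.

\section{Conclusion}

The regret bound for LSVI-UCB follows from two applications of Markov's inequality and a backward induction. We close with two remarks.

\paragraph{On the dependence on $d$.}
The average in Step 1 does the work of a cover. It still needs a Lipschitz estimate, and it still pays for the $d^2$ entries of the bonus matrix. Thus $\beta$ remains of order $dH$ up to logarithms, and the rate in Theorem~\ref{thm:main} is unchanged.

\paragraph{On the linearity assumption.}
We invoke \eqref{eq:backup} only for the functions in \eqref{eq:class} below. The theorem therefore holds whenever those functions have linear Bellman backups with the stated norm bound. Jin et al.\ make the corresponding observation about their proof.

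\begin{thebibliography}{99}

\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem{ajks} A.~Agarwal, N.~Jiang, S.~M.~Kakade and W.~Sun. \emph{Reinforcement Learning: Theory and Algorithms}. Monograph draft.

\bibitem{bk} A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem{cai} Q.~Cai, Z.~Yang, C.~Jin and Z.~Wang. Provably efficient exploration in policy optimization. \emph{ICML}, 2020.

\bibitem{dhk} V.~Dani, T.~P.~Hayes and S.~M.~Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.

\bibitem{fr} D.~J.~Foster and A.~Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

\bibitem{he} J.~He, H.~Zhao, D.~Zhou and Q.~Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. \emph{ICML}, 2023.

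\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{jin} C.~Jin, Z.~Yang, Z.~Wang and M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020. Numbering refers to arXiv:1907.05388.

\bibitem{lyj} J.~Lee, S.-Y.~Yun and K.-S.~Jun. A unified confidence sequence for generalized linear models, with applications to bandits. \emph{NeurIPS}, 2024. arXiv:2407.13977.

\bibitem{neu} G.~Neu and C.~Pike-Burke. A unifying view of optimism in episodic reinforcement learning. \emph{NeurIPS}, 2020. arXiv:2007.01891.

\bibitem{rvr} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem{tran} N.~P.~Tran, T.~H.~M.~Huynh, T.~P.~Le, V.-T.~Nguyen, Q.~Nguyen and L.~Tran-Thanh. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933, 2026.

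\bibitem{wsy} R.~Wang, R.~Salakhutdinov and L.~F.~Yang. Reinforcement learning with general value function approximation: provably efficient approach via bounded eluder dimension. \emph{NeurIPS}, 2020.

\bibitem{rlsvi} A.~Zanette, D.~Brandfonbrener, E.~Brunskill, M.~Pirotta and A.~Lazaric. Frequentist regret bounds for randomized least-squares value iteration. \emph{AISTATS}, 2020. arXiv:1911.00567.

\bibitem{eleanor} A.~Zanette, A.~Lazaric, M.~Kochenderfer and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020. arXiv:2003.00153.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Notation:}
Throughout, $\beta\ge20dH\sqrt\iota$ is deterministic. Note that $\iota\ge\log2$. Let $\clip$ be the projection of $\R$ onto $[-H,H]$, and let $\cV$ consist of the functions
\begin{equation}\label{eq:class}
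V_{v,M}(x)=\clip\Bigl(\beta\max_a\bigl[v^\top\phi(x,a)+\norm{M\phi(x,a)}\bigr]\Bigr),
\end{equation}
where $v\in\R^d$ and $M\in\R^{d\times d}$ have norm at most one. When $(k,h)$ is fixed, we abbreviate $\Lambda=\Lambda_h^k$, $w=w_h^k$, $\phi_\tau=\phi_h^\tau$ and
\[
\eps_\tau(V)=V(x_{h+1}^\tau)-\P_hV(x_h^\tau,a_h^\tau).
\]

We begin with the noise.

\begin{lemma}[Concentration]\label{lem:noise}
Fix $(k,h)$. With probability at least $1-p/(2T)$,
\begin{equation}\label{eq:noise}
\sum_{\tau<k}(u^\top\phi_\tau)\,\eps_\tau(V)\le\beta/2
\qquad\text{for all $V\in\cV$ and all $u$ with $\norm{u}_\Lambda\le1$.}
\end{equation}
\end{lemma}

\begin{proof}
Give the triples $z=(u,v,M)$ the norm $\max\{\norm u,\norm v,\norm M\}$. Let $\cB$ be the unit ball, which has dimension $n=d^2+2d$. Put $b=\beta/(2H)\ge10d\sqrt\iota$, and define on $\cB$
\[
F(z)=\sum_{\tau<k}\Bigl[s_\tau\,\frac{\eps_\tau(V_{v,M})}{H}-\frac{s_\tau^2}{2}\Bigr],
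\qquad s_\tau=b\,u^\top\phi_\tau .
\]
For fixed $z$, the history up to $(x_h^\tau,a_h^\tau)$ determines $s_\tau$ and all earlier summands. Given this history, the exponential of the $\tau$th summand has mean at most one, by Hoeffding's lemma (Lemma~\ref{lem:hoeffding}). Hence $\E e^{F(z)}\le1$.

As a function of $z\in\cB$, $s_\tau$ is $b$-Lipschitz and $|s_\tau|\le b$. Each value $V_{v,M}(x)$ is $2\beta$-Lipschitz, so $\eps_\tau/H$ is $8b$-Lipschitz, and $|\eps_\tau/H|\le2$. Each summand thus has Lipschitz constant at most $2b+8b^2+b^2\le10b^2$, and $F$ is $L$-Lipschitz with $L=10Kb^2$.

Let $z^\star$ maximize $F$. The set $(1-1/L)z^\star+\cB/L$ lies in $\cB$ and has $L^{-n}$ times its volume. Its points are within $2/L$ of $z^\star$, so $F\ge\max F-2$ on it. Therefore
\[
e^{\max F}\le e^2L^n\cdot\frac1{\mathrm{vol}(\cB)}\int_\cB e^{F(z)}\,\mathrm{d}z .
\]
The right side has mean at most $e^2L^n$, so Markov's inequality gives
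\[
\Pr(\max F>b^2/2)\le e^2L^ne^{-b^2/2}.
\]
To evaluate this, write $b^2=td^2\iota$ with $t\ge100$. Since $10t\le2^{t/10}\le e^{t\iota/10}$ and $Kd^2\iota\le e^{3\iota}$, we have $\log L\le(t/10+3)\iota$. Using $n\le3d^2$ and $2\le3\iota$, the probability is at most $\exp(3\iota+(9-t/5)d^2\iota)\le e^{-\iota}\le p/(2T)$.

Finally, suppose that $\max F\le b^2/2$. If $\norm u_\Lambda^2=\norm u^2+\sum_\tau(u^\top\phi_\tau)^2\le1$, then $\norm u\le1$ and $\sum_\tau s_\tau^2\le b^2$. Hence $\sum_\tau s_\tau\eps_\tau(V)/H\le b^2$ for every $V\in\cV$, which is \eqref{eq:noise}.
\end{proof}

Let $\fE$ be the event that \eqref{eq:noise} holds for all $T$ pairs $(k,h)$, so that $\Pr(\fE)\ge1-p/2$. The next step is deterministic.

\begin{lemma}[Optimism]\label{lem:opt}
On $\fE$, for every $(k,h)$ and everywhere on $\cS\times\cA$,
\[
Q_h^\star\le Q_h^k\le r_h+\P_hV_{h+1}^k+2\beta\norm{\phi}_{(\Lambda_h^k)^{-1}} .
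\]
\end{lemma}

\begin{proof}
Fix $k$. We use backward induction on $h$, with the hypothesis that $V=V_{h+1}^k$ satisfies $V\in\cV$ and $V\ge V_{h+1}^\star$. This holds for $h=H$, where $V=0=V_{0,0}$.

Take $\bar w$ from \eqref{eq:backup}. By the definitions of $w$ and $\Lambda$,
\begin{equation}\label{eq:normal}
\Lambda(w-\bar w)=\sum_{\tau<k}\phi_\tau\,\eps_\tau(V)-\bar w .
\end{equation}
Take the inner product with $u=(w-\bar w)/\norm{w-\bar w}_\Lambda$, or with $u=0$ if $w=\bar w$. By \eqref{eq:noise} and $\Lambda\succeq I$, we get $\norm{w-\bar w}_\Lambda\le\beta/2+\norm{\bar w}$. Consequently,
\begin{equation}\label{eq:weights}
\norm w\le\norm{w-\bar w}_\Lambda+\norm{\bar w}\le\beta/2+6H\sqrt d\le\beta .
\end{equation}
In particular $\norm{w-\bar w}_\Lambda\le\beta$, so $|\phi^\top(w-\bar w)|\le\beta\norm\phi_{\Lambda^{-1}}$ by Cauchy--Schwarz. Equivalently,
\begin{equation}\label{eq:sandwich}
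r_h+\P_hV\le\phi^\top w+\beta\norm\phi_{\Lambda^{-1}}\le r_h+\P_hV+2\beta\norm\phi_{\Lambda^{-1}} .
\end{equation}
Since $Q_h^\star\le\min\{r_h+\P_hV,H\}$, both claims follow at step $h$.

We now have $V_h^k\ge V_h^\star\ge0$, so truncating $V_h^k$ from below at $-H$ changes nothing. Thus $V_h^k=V_{w/\beta,\,\Lambda^{-1/2}}$, which belongs to $\cV$ by \eqref{eq:weights} and $\Lambda\succeq I$. This closes the induction.
\end{proof}

It remains to sum the bonuses. Let $\E_k$ denote expectation given the history up to and including $x_1^k$.

\begin{lemma}[Expected bonuses]\label{lem:det}
With probability at least $1-p/2$,
\[
\sum_{k=1}^K\sum_{h=1}^H\E_k\norm{\phi_h^k}_{(\Lambda_h^k)^{-1}}\le2\sqrt{dHT\iota}.
\]
\end{lemma}

\begin{proof}
Fix $h$. Let $Y_k=\norm{\phi_h^k}^2_{(\Lambda_h^k)^{-1}}\in[0,1]$ and $m_k=\E_kY_k$, and set
\[
Z_k=\frac{\exp\bigl(\frac12\sum_{\tau<k}m_\tau\bigr)}{\det\Lambda_h^k}.
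\]
The rank-one update gives $\det\Lambda_h^{k+1}=(1+Y_k)\det\Lambda_h^k$. Since $1/(1+y)\le1-y/2$ on $[0,1]$,
\[
\E_kZ_{k+1}\le Z_k\,e^{m_k/2}(1-m_k/2)\le Z_k .
\]
So $\E Z_{K+1}\le Z_1=1$, and $Z_{K+1}\le2H/p$ with probability at least $1-p/(2H)$. In that case, because $\norm{\Lambda_h^{K+1}}\le K+1$,
\[
\sum_{k=1}^Km_k\le2d\log(K+1)+2\log(2H/p)\le4d\iota .
\]
Take a union bound over $h$. By Cauchy--Schwarz, the sum in the lemma is then at most $\sqrt{T\cdot H\cdot4d\iota}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under $\E_k$, the functions $Q_h^k$ and the matrices $\Lambda_h^k$ are fixed, and the trajectory follows $\pi_k$. Since $Q_h^k(x_h^k,a_h^k)=V_h^k(x_h^k)$, telescoping gives
\begin{equation}\label{eq:telescope}
V_1^k(x_1^k)-V_1^{\pi_k}(x_1^k)=\sum_{h=1}^H\E_k\bigl[(Q_h^k-r_h-\P_hV_{h+1}^k)(x_h^k,a_h^k)\bigr].
\end{equation}
With probability at least $1-p$, the conclusions of Lemmas~\ref{lem:opt} and~\ref{lem:det} both hold. Lemma~\ref{lem:opt} gives $V_1^\star\le V_1^k$, and it bounds the fixed functions in \eqref{eq:telescope} at every state-action pair. Hence
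\[
\Reg(K)\le2\beta\sum_{k,h}\E_k\norm{\phi_h^k}_{(\Lambda_h^k)^{-1}}\le4\beta\sqrt{dHT\iota}=4c\sqrt{d^3H^3T\iota^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:mis}}\label{app:mis}

\begin{proof}
Put $\eta=3H\zeta$. We may assume $\eta\le1$, since otherwise $\Reg(K)\le T\le6\zeta HT$. Lemmas~\ref{lem:noise} and~\ref{lem:det} do not use linearity. Lemma~\ref{lem:noise} concerns a single pair $(k,h)$, so we may apply it with $\beta=\beta_k$, both in \eqref{eq:class} and in \eqref{eq:noise}. All these conclusions hold together with probability at least $1-p$.

Fix $k$ and repeat the induction of Lemma~\ref{lem:opt}, now with the hypothesis that $V=V_{h+1}^k$ satisfies $V\in\cV$ and $V\ge V_{h+1}^\star-(H-h)\eta$. The vector $\bar w=\theta_h+\int V\,\mathrm{d}\mu_h$ still has norm at most $3H\sqrt d$. The residual $\Delta=r_h+\P_hV-\phi^\top\bar w$ satisfies $|\Delta|\le\zeta+2H\zeta\le\eta$, under either of the usual normalizations of total variation.

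The right side of \eqref{eq:normal} gains the term $\sum_{\tau<k}\phi_\tau\Delta(x_h^\tau,a_h^\tau)$. Its inner product with $u$ is at most $\eta\sqrt k$, because $\sum_\tau(u^\top\phi_\tau)^2\le1$. So \eqref{eq:weights} becomes
\[
\norm w\le\norm{w-\bar w}_\Lambda+\norm{\bar w}\le\beta_k/2+6H\sqrt d+\eta\sqrt k\le\beta_k .
\]
Both inequalities in \eqref{eq:sandwich} therefore hold up to an additive $\eta$, which gives
\[
Q_h^\star-(H-h+1)\eta\le Q_h^k\le r_h+\P_hV_{h+1}^k+2\beta_k\norm\phi_{\Lambda^{-1}}+\eta .
\]
In particular $V_h^k\ge V_h^\star-(H-h+1)\eta\ge-H$. Thus $V_h^k=V_{w/\beta_k,\,\Lambda^{-1/2}}\in\cV$, and the induction closes.

By \eqref{eq:telescope}, the regret of episode $k$ is at most $2H\eta+2\beta_k\sum_h\E_k\norm{\phi_h^k}_{(\Lambda_h^k)^{-1}}$. Summing over $k$ and using $\beta_k\le\beta_K$ and Lemma~\ref{lem:det}, we obtain $\Reg(K)\le2\eta T+4\beta_K\sqrt{dHT\iota}$.
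\end{proof}

\section{Auxiliary Lemma}

For completeness, we include the standard proof of the one classical concentration fact used above.

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:hoeffding}
If $X$ takes values in $[-1,1]$, then $\E e^{s(X-\E X)}\le e^{s^2/2}$ for all $s\in\R$.
\end{lemma}

\begin{proof}
The function $\psi(s)=\log\E e^{s(X-\E X)}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under the law reweighted by $e^{sX}$, which is at most one.
\end{proof}

\end{document}
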